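\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\Bb}{\overline{B}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE\bf A short proof for maneuvering and sensor-induced drift in undirected displacement-based formations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Garcia de Marina's maneuvering theorem: on a connected undirected graph with positive weights, a suitably designed and sufficiently small modification of the Laplacian weights makes a displacement-based formation reach its desired shape and travel with the designed velocity. We factor the modified Laplacian as a matrix close to the identity times the original Laplacian. One derivative of the usual formation potential then finishes the proof, with no eigenvalue perturbation, Jordan form, or change of coordinates. The argument holds in any dimension, admits matrix-valued motion parameters, and gives an explicit bound on the gain. We then show that the same computation proves the companion theorem on imperfect sensing, originally stated for trees and almost perfect sensors, for all connected graphs, all positive scale factors, and all misalignments below $90$ degrees. The drift velocity has a closed form, and it is non-zero for almost all scale factors unless the reference shape is a single point.
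\end{abstract}

\section{Introduction}
A team of robots can form a geometric pattern when each member regulates a few quantities relative to its neighbors \cite{Oh}. Such teams are sensitive to disagreements between neighbors. Mismatched distances set rigid formations in motion \cite{Mou}, and mismatched compasses make displacement-based formations deform and drift \cite{Meng}. The same mechanism is also a design tool, since deliberate mismatches can steer the team \cite{Rigid}.

In this paper, we revisit the two theorems that Garcia de Marina proved in \cite{GdM} for displacement-consensus-based control. The main one, \cite[Thm.~1]{GdM}, states that a small modification of the Laplacian weights translates the desired shape with a designed velocity. Its proof follows the eigenvalues of a non-symmetric matrix under perturbation, expands the homogeneous solution in a Jordan basis, and verifies a particular solution. The second one, \cite[Thm.~2]{GdM}, states that small sensing errors in a tree formation lead to a distorted shape that travels. Its proof also requires the construction of an auxiliary motion matrix.

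We make two contributions. Firstly, we prove the maneuvering theorem in a few lines. The modification of the weights only involves relative positions, so it factors through the original Laplacian. Apart from a common velocity, the agents therefore follow the negative gradient of the usual potential multiplied by a matrix close to the identity, and the potential still decreases. Secondly, we show that imperfect sensing leads to an equation of the same form. This proves the second theorem on any connected graph, for misalignments below $90$ degrees. It also proves that the drift is non-zero in general, which \cite{GdM} supports only with simulations.

We stress that the energy computation is not new. It is the classical one for gradient flows, and Ahn, Trinh and Lee \cite[Thm.~1]{Ahn} applied it to planar consensus with misaligned frames; see also \cite[Rem.~1]{Geom} for distance-based formations. Lyapunov arguments for modified Laplacians appear in \cite[Prop.~1]{GdM} for trees and in \cite{Affine} for affine formations. What we add is the reduction of both theorems to this one computation, which we prove in full. Subsection~\ref{sec:comp} compares the arguments.

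\section{Preliminaries}
\subsection{Notation}
We consider $n\geq2$ agents in $\R^m$, $m\geq1$. A vector $x\in\R^{mn}$ has blocks $x_1,\dots,x_n\in\R^m$. We write $\overline A:=A\otimes I_m$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. With $\one$ the vector of $n$ ones, the subspace of \emph{translations} is
\[
\T:=\{\one\otimes b: b\in\R^m\}.
\]
Its orthogonal complement $\T^\perp$ consists of the vectors whose blocks add up to zero.

\subsection{Graph theory}
Throughout the paper, $\mathcal G=(\mathcal V,\mathcal E)$ is a \emph{connected undirected} graph on $\mathcal V=\{1,\dots,n\}$, with neighbor sets $\mathcal N_i$ and edge weights $\omega_{ij}=\omega_{ji}>0$. Its Laplacian $L$ is the symmetric matrix given by $(\Lb x)_i=\sum_{j\in\mathcal N_i}\omega_{ij}(x_i-x_j)$. Since
\[
x^T\Lb x=\sum_{\{i,j\}\in\mathcal E}\omega_{ij}\|x_i-x_j\|^2,
\]
the matrix $\Lb$ is positive semidefinite with kernel $\T$, and hence with image $\T^\perp$. Let $\lambda>0$ be its smallest non-zero eigenvalue. Expanding $x$ in an orthonormal eigenbasis gives
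\begin{equation}
\lambda^2\dist(x,\T)^2\;\leq\;\lambda\,x^T\Lb x\;\leq\;\|\Lb x\|^2.
\label{eq:gap}
\end{equation}
The pseudoinverse $\Lb^\dagger$ inverts $\Lb$ on $\T^\perp$ and vanishes on $\T$.

\section{Displacement-consensus-based formation control}
\subsection{Desired shapes}
The positions $p_i\in\R^m$ of the agents form the \emph{configuration} $p\in\R^{mn}$. Given a \emph{reference shape} $p^*$, the \emph{desired shape} is the set $\mathcal S:=p^*+\T$. Translating $p^*$ changes neither $\mathcal S$ nor the controllers below, so we take $p^*\in\T^\perp$.

\begin{defn}
The formation \emph{settles} at $q\in\R^{mn}$ with velocity $v\in\R^m$ if, for every $p(0)$, both $\dist(p(t),q+\T)$ and $\|\dot p(t)-\one\otimes v\|$ tend to zero exponentially fast as $t\to\infty$.
\end{defn}

In that case the velocity error is integrable, so $p(t)-t\,(\one\otimes v)$ converges to a point of $q+\T$.

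\subsection{Agents' dynamics}
The agents are single integrators, $\dot p=u$. The standard controller \cite{Oh} is
\begin{equation}
u=-\Lb(p-p^*),
\label{eq:std}
\end{equation}
that is, the gradient descent of $\frac12(p-p^*)^T\Lb(p-p^*)$.

\section{Shape maneuvering}
\subsection{Modified Laplacian and main result}
Following \cite{GdM}, we fix \emph{motion parameters} $\mu_{ij}\in\R^{m\times m}$, $j\in\mathcal N_i$, and a gain $\kappa\in\R$. We allow $\mu_{ij}\neq\mu_{ji}$, and scalar parameters correspond to multiples of $I_m$. Agent $i$ applies
\begin{equation}
u_i=-\!\sum_{j\in\mathcal N_i}\!\Big((\omega_{ij}I_m-\kappa\mu_{ij})(p_i-p_j)-\omega_{ij}(p_i^*-p_j^*)\Big).
\label{eq:ui}
\end{equation}
Define the matrix $\Lambda$ by $(\Lambda x)_i:=\sum_{j\in\mathcal N_i}\mu_{ij}(x_i-x_j)$. The closed loop is then
\begin{equation}
\dot p=-\Lb(p-p^*)+\kappa\Lambda p.
\label{eq:cl}
\end{equation}
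The parameters are designed so that, at the reference shape, all the agents have the same velocity $v^*\in\R^m$:
\begin{equation}
\kappa\Lambda p^*=\one\otimes v^*.
\label{eq:design}
\end{equation}

The following lemma contains all the analysis in this paper.

\begin{lemma}
\label{lem}
Let $G\in\R^{mn\times mn}$ and $\gamma>0$ satisfy $y^TGy\geq\gamma\|y\|^2$ for all $y\in\T^\perp$. Then, for any $q$ and $v$, a formation with the dynamics
\begin{equation}
\dot p=\one\otimes v-G\Lb(p-q)
\label{eq:normal}
\end{equation}
settles at $q$ with velocity $v$.
\end{lemma}
\begin{proof}
Let $y:=\Lb(p-q)$ and $V:=(p-q)^Ty$. Since $y\in\T^\perp$ is orthogonal to $\one\otimes v$, we have by \eqref{eq:gap} that
\[
\dot V=2y^T\dot p=-2y^TGy\leq-2\gamma\|y\|^2\leq-2\gamma\lambda V.
\]
Hence $V(t)\leq V(0)e^{-2\gamma\lambda t}$. By \eqref{eq:gap} again, $\dist(p,q+\T)^2\leq V/\lambda$. Finally, $G\Lb$ vanishes on $\T$, so $\|\dot p-\one\otimes v\|\leq\|G\Lb\|\dist(p,q+\T)$.
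\end{proof}

\begin{theorem}
\label{thm:1}
Consider the control action \eqref{eq:ui} on a connected graph, designed as in \eqref{eq:design}, and let $K:=\Lambda\Lb^\dagger$. If $|\kappa|\,\|K\|<1$, then the formation settles at $p^*$ with velocity $v^*$. In particular, $p(t)\to\mathcal S$ and $\dot p_i(t)\to v^*$ for all $i\in\mathcal V$.
\end{theorem}
\begin{proof}
The vectors $\Lb^\dagger\Lb x$ and $x$ differ by a translation, and $\Lambda$ vanishes on translations. Therefore $\Lambda=K\Lb$, and by \eqref{eq:design} the closed loop \eqref{eq:cl} reads
\[
\dot p=\one\otimes v^*-(I-\kappa K)\Lb(p-p^*).
\]
Lemma~\ref{lem} applies with $G=I-\kappa K$ and $\gamma=1-|\kappa|\,\|K\|$.
\end{proof}

Note that $K$ does not depend on $\kappa$, so the condition holds for every sufficiently small $|\kappa|$. The case $m=1$ of Theorem~\ref{thm:1} thus contains \cite[Thm.~1]{GdM}. The general case is the extension to matrix parameters outlined in \cite[Sec.~IV-C]{GdM}.

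\subsection{Comparison with other proofs}
\label{sec:comp}
We know of three other routes to the maneuvering theorem for general connected graphs.

The proof in \cite{GdM} needs the continuity of the spectrum of $\Lb-\kappa\Lambda$, the Jordan form of this matrix, and a particular solution. It gives no threshold for $\kappa$, which is obtained there by a second argument restricted to trees.

The proof in \cite[Thm.~1]{Affine} is written for affine formations, and it can be adapted to translations. It projects the dynamics onto the complement of the desired shapes, passes to the Jordan coordinates of $\Lb$, solves a Lyapunov matrix equation, and bounds a block of the transformed perturbation.

Finally, for scalar $\mu_{ij}$ and small $|\kappa|$, the modified weights are positive. One can then move to a traveling frame and invoke the consensus theorem for directed graphs \cite{OFM}. This passes the work to that theorem, whose usual proof again locates the spectrum of a non-symmetric Laplacian. It also leaves out matrix parameters.

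The proof above requires none of these steps. We never solve the closed loop or examine its eigenvalues. We do not project it either, because the gradient $y$ is already orthogonal to the common velocity. The only input is the elementary inequality \eqref{eq:gap} for the original, symmetric Laplacian.

\subsection{Admissible values of $\kappa$}
Since $\|K\|\leq\|\Lambda\|/\lambda$, the condition $|\kappa|\,\|\Lambda\|<\lambda$ is always sufficient. We can also recover the bound of \cite[Prop.~1]{GdM} and remove its restriction to trees.

Orient the edges arbitrarily, and let $B=(b_{ik})$ be the incidence matrix, with $b_{ik}=1$ if $i$ is the tail of edge $k$, $b_{ik}=-1$ if it is the head, and $b_{ik}=0$ otherwise. Let $M$ have the block $b_{ik}\mu_{ij}$ in position $(i,k)$ when edge $k$ joins $i$ and $j$, and zero blocks elsewhere. Then $\Lambda=M\Bb^T$.

\begin{proposition}
Let $\mathcal G$ be connected with all weights equal to $\omega^*>0$, and assume \eqref{eq:design}. If $|\kappa|\,\|\Bb^TM\|<\lambda$, then the conclusion of Theorem~\ref{thm:1} holds.
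\end{proposition}
\begin{proof}
Here $L=\omega^*BB^T$. Write $y\in\T^\perp$ as $y=\Lb x=\omega^*\Bb z$ with $z:=\Bb^Tx$. Then $Ky=\Lambda x=Mz$, and \eqref{eq:gap} gives $\omega^*\|z\|^2=x^T\Lb x\leq\|y\|^2/\lambda$. Thus
\[
|y^TKy|=\omega^*|z^T\Bb^TMz|\leq\|\Bb^TM\|\,\|y\|^2/\lambda,
\]
and Lemma~\ref{lem} applies to $G=I-\kappa K$ with $\gamma=1-|\kappa|\,\|\Bb^TM\|/\lambda$.
\end{proof}

For a tree, $B$ has full column rank, so $\lambda=\omega^*\lambda_{\min}(B^TB)$ and we obtain exactly the bound in \cite{GdM}.

\section{Robustness under imperfect sensing}
Suppose now that the agents run \eqref{eq:std}, but agent $i$ reads each relative position $p_i-p_j$ as $D_i(p_i-p_j)$. Here $D_i:=a_iR_i$, with a scale factor $a_i>0$ and a misalignment $R_i\in SO(m)$. With $D:=\operatorname{diag}(D_1,\dots,D_n)$, the closed loop is
\begin{equation}
\dot p=-D\Lb p+g,\qquad g:=\Lb p^*.
\label{eq:sens}
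\end{equation}

We say that the misalignments are \emph{below $90$ degrees} if $x^TR_ix>0$ for all $i$ and all $x\neq0$. Equivalently,
\[
\gamma:=\min_{\|y\|=1}y^TDy>0.
\]
This includes almost perfect sensing, since $\gamma\geq1-\|D-I\|$.

\begin{theorem}
\label{thm:2}
Consider \eqref{eq:sens} on a connected graph, with positive scale factors and misalignments below $90$ degrees. Then
\begin{align}
\tilde v&:=\Big(\sum_{i}D_i^{-1}\Big)^{-1}\sum_{i}D_i^{-1}g_i,\label{eq:v}\\
\tilde p&:=\Lb^\dagger D^{-1}(g-\one\otimes\tilde v)\label{eq:p}
\end{align}
are well defined, and the following statements hold.
\begin{enumerate}
\item The formation settles at $\tilde p$ with velocity $\tilde v$.
\item The distortion satisfies $\|\tilde p-p^*\|\leq\|(I-D)g\|/(\gamma\lambda)$.
\item We have $\tilde v=0$ if and only if $\sum_ia_i^{-1}R_i^Tg_i=0$. If the points $p_i^*$ do not all coincide, then, for any fixed misalignments, $\tilde v\neq0$ for almost every $(a_1,\dots,a_n)$.
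\end{enumerate}
\end{theorem}
\begin{proof}
For $x\neq0$ we have $x^TD_i^{-1}x=a_i^{-1}x^TR_ix>0$, so $\sum_iD_i^{-1}$ is invertible.

1) By \eqref{eq:v}, the blocks of $D^{-1}(g-\one\otimes\tilde v)$ add up to zero. This vector is therefore in the image of $\Lb$, and it equals $\Lb\tilde p$. Hence
\begin{equation}
g=\one\otimes\tilde v+D\Lb\tilde p,
\label{eq:split}
\end{equation}
so \eqref{eq:sens} has the form \eqref{eq:normal} with $G=D$, $q=\tilde p$ and $v=\tilde v$. Lemma~\ref{lem} applies.

2) Let $d:=\Lb(\tilde p-p^*)\in\T^\perp$. By \eqref{eq:split}, $Dd=(I-D)g-\one\otimes\tilde v$, and so
\[
\gamma\|d\|^2\leq d^TDd=d^T(I-D)g\leq\|d\|\,\|(I-D)g\|.
\]
Since $\tilde p-p^*\in\T^\perp$, \eqref{eq:gap} gives $\lambda\|\tilde p-p^*\|\leq\|d\|$, and the bound follows.

3) The criterion is immediate from \eqref{eq:v}. If $p^*\notin\T$, then $g_l\neq0$ for some agent $l$. With all the other parameters fixed, at most one value of $a_l$ makes the sum vanish. By Fubini's theorem, the scale factors with $\tilde v=0$ form a set of measure zero.
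\end{proof}

As $D\to I$, the bound in 2) tends to zero, so Theorem~\ref{thm:2} contains \cite[Thm.~2]{GdM}. The expression given there for the distorted relative positions of a tree follows by multiplying \eqref{eq:split} by $\Bb^T$. Statement 3) also shows that no choice of a connected graph and positive weights eliminates the drift for all small sensing errors, unless the reference shape is a single point.

The weights $D_i^{-1}$ in \eqref{eq:v} have a precedent in \cite[Thm.~4]{Ahn}, where the rotations $R_i^T$ determine the consensus point for $m=2$, $a_i=1$ and $p^*=0$. For small errors, \cite[Prop.~1]{Geom} obtains a distorted shape and a first-order expression of the drift for a wider class of controllers. Formula \eqref{eq:v} is specific to displacement-based control, but it is exact.

\begin{remark}
\label{rem}
Different sensors do not always cause a drift. Suppose that all the agents except $l$ share the matrix $D_0$. Since $\sum_ig_i=0$, we have $\sum_iD_i^{-1}g_i=(D_l^{-1}-D_0^{-1})g_l$. This vanishes if $g_l=0$, that is, if $p_l^*$ is the weighted average of the reference positions of its neighbors.
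\end{remark}

\section{Numerical example}
We evaluate \eqref{eq:v} on the two examples in \cite{GdM}, with unit weights. For two agents with $D_1=I_m$ and $D_2=aI_m$, we have $g_1=-g_2=p_1^*-p_2^*$. Thus $\tilde v=\frac{a-1}{a+1}(p_1^*-p_2^*)$, as found there.

For the nine-agent tree in \cite[Sec.~VI]{GdM}, we identify the plane with $\mathbb C$ and write $\iota$ for the imaginary unit. Then
\[
g=10\,(-\iota,\;0,\;-1+\iota,\;1+\iota,\;-1,\;-\iota,\;-\iota,\;1,\;\iota).
\]
Note that agent $2$ has $g_2=0$, as in Remark~\ref{rem}. With the scale factors and angles listed in that paper, \eqref{eq:v} gives
\[
\tilde v\approx\frac{3.0333-1.5695\,\iota}{9.0116+0.2805\,\iota}\approx0.3309-0.1845\,\iota,
\]
in agreement with the reported velocity $(0.33086,-0.18447)$.

\section{Conclusions}
On a connected undirected graph with positive weights, we have written both the maneuvering controller and the controller with imperfect sensors as a common velocity plus a gradient descent multiplied by a constant matrix. One energy inequality then proves convergence, for a small motion gain in the first case and for misalignments below $90$ degrees in the second. This replaces the spectral analysis in \cite{GdM}, removes its restrictions to trees, and gives an exact criterion for the presence of a drift.

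\end{document}
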